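# Optimal Rates of Subspace Optimization with an Inexact Adjoint

Claude

*Autonomous unpublished manuscript*

**Abstract.** Subspace optimization methods are known to tolerate a bounded additive error in the gradient. We consider the error caused by an inexact adjoint: the oracle returns $B\nabla f$ for a fixed unknown matrix $B$, while the restrictions of $f$ to subspaces remain exact. For every $B$ with a positive definite symmetric part, we find the optimal dimension-free rate of deterministic methods on smooth quasar-convex functions. It equals the accelerated rate multiplied by $\exp\big(\frac2\pi\sum_{j\le N}\theta_j/j\big)$, where $\theta_1\ge\theta_2\ge\dots$ are the rotation angles of $B$. Thus the rate $O(1/N^2)$ survives exactly when these sums stay bounded. The optimal rate is attained by a subspace method that has no parameters and does not accumulate an additional additive error.

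## Introduction

Sequential Subspace Optimization (SESOP) [1] and Nemirovski's Conjugate Gradient (CG) method achieve accelerated rates on smooth quasar-convex functions [2]. Kuruzov and Stonyakin [3] showed that these methods do not accumulate a bounded additive error in the gradient. One of their settings combines an inexact full gradient with exact gradients of the auxiliary subproblems.

Their test problem $f(x)=h(Ax+b)$, with $A$ invertible, shows how this combination can arise. The gradient of $\tau\mapsto f(x+D\tau)$ is $(AD)^\top\nabla h$ and needs only products with $A$. The full gradient also needs $A^\top$. In inverse problems $A^\top$ is often replaced by a different matrix $\tilde A^\top$ [4]. The subproblems then remain exact, and the full oracle returns
$$g(x)=B\nabla f(x),\qquad B=\tilde A^\top A^{-\top}.$$
A nonsymmetric preconditioner [5] leads to the same oracle. This error is not uniformly bounded, so the results of [3] do not cover it. We ask for which $B$ subspace optimization remains accelerated, and how much is lost for the other $B$.

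The closest general results treat $(B-I)\nabla f$ as an arbitrary relative error of size $\|B-I\|$. The analysis in [6] preserves the accelerated rate for $N$ steps when this size is $O(1/N)$. Vasin and Gasnikov [7] prove that any fixed relative error rules out the rate $O(1/N^2)$ in the worst case. For least squares, Hansen, Hayami and Morikuni [4] handle an unmatched adjoint by GMRES. For linear equations, the effect of a corner of the spectrum on polynomial iterations is classical [8]. We know of no earlier result that determines the optimal rate for a given $B$, even for convex quadratics.

The paper makes three contributions.

**1. Convergence for every distortion.** We attach an explicit factor $\Psi_N$ to $B$. Minimization over the span of all received vectors has error $O\big(\Psi_N LR^2/(\gamma^2N^2)+R\delta/\gamma\big)$, where $\delta$ bounds an additional additive error. Under quadratic growth the method converges linearly without restarts.

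**2. A matching lower bound for every distortion.** In large dimension, no deterministic method that knows $B$ only up to an orthogonal change of coordinates can improve the first term. Full acceleration is therefore possible exactly when $\sum_j\theta_j/j$ is bounded. This condition allows a large error of full rank.

**3. Auxiliary subproblems.** The subproblems can be solved in polynomially many steps without assuming their convexity. If the distortion has a bounded Frobenius norm, three-dimensional subproblems already give the rate $O(1/N^2)$.

The main tool is Lemma 3.1, which replaces the Pythagorean identity in the usual analysis. It is a multiplicative form of the Matsaev–Gohberg–Krein estimate for Volterra operators [9], where the condition $\sum_j s_j/j<\infty$ on singular values governs triangular truncation and factorization. Our angles are the matrix phases of [10]. Our lower bound uses a variant of the chain function of Hinder, Sidford and Sohoni [11], placed along a non-orthogonal system of vectors built from $B$.

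## 1. Problem Statement

We minimize a function $f:\mathbb R^n\to\mathbb R$ whose gradient is $L$-Lipschitz in the Euclidean norm. Let $x^*$ be a minimizer, $f^*=f(x^*)$ and $\|x_0-x^*\|\le R$.

**Definition 1.1.** For $\gamma\in(0,1]$, the function $f$ is $\gamma$-quasar-convex with respect to $x^*$ if $\gamma(f(x)-f^*)\le\langle\nabla f(x),x-x^*\rangle$ for all $x$.

We assume this property throughout. Convex functions have it with $\gamma=1$. The full gradient is available only through an oracle $g$ with
$$\|g(x)-B\nabla f(x)\|\le\delta,\qquad \|B-I\|\le\alpha<1. \tag{1}$$
The case $B=I$ is the model of [3]. Every matrix with a positive definite symmetric part satisfies the second condition, for some $\alpha<1$, after multiplication by a small positive number. Such a scaling changes neither Algorithm 1 nor the angles defined below.

Put $[u]=\langle u,Bu\rangle^{1/2}$ and $c=\sqrt{1-\alpha^2}$. Then
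$$(1-\alpha)\|u\|^2\le[u]^2,\qquad \|Bu\|^2\le2[u]^2,\qquad c\|u\|\|Bu\|\le[u]^2. \tag{2}$$
The first inequality is immediate. The other two follow from $\|Bu\|^2+c^2\|u\|^2\le2[u]^2$, which is the expansion of $\|Bu-u\|^2\le\alpha^2\|u\|^2$.

**Definition 1.2.** Let $H\succ0$ and $K$ be the symmetric and skew-symmetric parts of $B$. Write the nonzero eigenvalues of $H^{-1/2}KH^{-1/2}$ as $\pm i\tan\theta_j$, with $\pi/2>\theta_1\ge\theta_2\ge\dots>0$, and continue the sequence by zeros. We call $\theta_j$ the *angles* of $B$ and set
$$\Psi_N=\exp\Big(\frac4\pi\sum_{j=1}^N\frac{\theta_j}{2j-1}\Big).$$

For a complex unit vector $u$ we have $|u^*Bu-1|\le\alpha$. Hence $\theta_1\le\arcsin\alpha\le\pi\alpha/2$ and $\Psi_N=O(N)$. Since $\sum_j\big(\frac1{2j-1}-\frac1{2j}\big)=\ln2$, the factor $\Psi_N$ lies between $\exp\big(\frac2\pi\sum_{j\le N}\theta_j/j\big)$ and four times this number.

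## 2. Subspace Optimization Method

We use the version of SESOP that keeps all previous gradients. With an exact oracle it is the greedy first-order method studied in [12]. For least squares it corresponds to AB-GMRES [4].

> **Algorithm 1. Subspace optimization with a distorted gradient**
>
> **Require:** $f$, the oracle $g$, a point $x_0$, the number of iterations $N$.
>
> 1. Set $\mathcal G_0=\{0\}$.
> 2. For $k=0,\dots,N-1$, set $\mathcal G_{k+1}=\mathcal G_k+\operatorname{span}\{g(x_k)\}$ and find $x_{k+1}$ by minimizing $f$ over $x_0+\mathcal G_{k+1}$.
> 3. Return $x_N$.

Let $\Pi_k$ be the orthogonal projector onto $\mathcal G_k$. We say that the subproblems are solved *with accuracy* $\eta\ge0$ if $x_{k+1}\in x_0+\mathcal G_{k+1}$ and
$$f(x_{k+1})\le f(x_k)-\frac1{2L}\|\Pi_{k+1}\nabla f(x_k)\|^2, \tag{3}$$
$$\|\Pi_{k+1}\nabla f(x_{k+1})\|\le\eta,\qquad \langle\nabla f(x_{k+1}),x_{k+1}-x_0\rangle\le\eta R. \tag{4}$$
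These conditions involve only the restriction of $f$ to the subspace. An exact minimizer satisfies them with $\eta=0$. Section 5.1 shows how to satisfy them for small $\eta>0$.

## 3. Convergence of the Method

### 3.1. Convergence with a Distorted Gradient

With an exact oracle, the gradients at the iterates are mutually orthogonal. With a distortion, each gradient is orthogonal only to the images of the earlier ones under $B$. The following lemma measures the effect of this change.

**Lemma 3.1.** *Let $m\le2N$, and let $v_0,\dots,v_{m-1}\in\mathbb R^n$ satisfy $\langle v_k,Bv_l\rangle=0$ for all $l<k$. Then*
$$\Big[\sum_k v_k\Big]^2\le\Psi_N\sum_k[v_k]^2 .$$

Appendix A contains the proof.

**Theorem 3.2.** *Let (1) hold, and let the subproblems in Algorithm 1 be solved with accuracy $\eta$. Then for every $N\ge1$*
$$f(x_N)-f^*\le\max\Big\{\frac{16\,\Psi_N}{1-\alpha}\cdot\frac{LR^2}{\gamma^2N^2},\ \ \frac{8R(\delta+\eta)}{(1-\alpha)^2\gamma}\Big\}.$$

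*Proof.* Put $\varepsilon_k=f(x_k)-f^*$, $\zeta=\eta+\delta/(1-\alpha)$ and $\Delta=2\zeta/c$. By (3), the sequence $\varepsilon_k$ is non-increasing.

*Step 1 (restoring exact orthogonality).* For nonzero $u\in B^{-1}\mathcal G_k$, inequalities (2) give
$$\|\Pi_ku\|\ge\frac{\langle u,Bu\rangle}{\|Bu\|}\ge\max\Big\{c\|u\|,\frac{[u]}{\sqrt2}\Big\}. \tag{5}$$
In particular, $\Pi_k$ maps $B^{-1}\mathcal G_k$ bijectively onto $\mathcal G_k$.

Let $h_k=B^{-1}g(x_k)$. Then $\|h_k-\nabla f(x_k)\|\le\delta/(1-\alpha)$, so $\|\Pi_kh_k\|\le\zeta$. Choose $p_k\in B^{-1}\mathcal G_k$ with $\Pi_kp_k=\Pi_kh_k$. By (5), $\|p_k\|\le\zeta/c$. The vectors $v_k=h_k-p_k$ satisfy
$$v_k\perp\mathcal G_k,\qquad Bv_k\in\mathcal G_{k+1},\qquad\|v_k-\nabla f(x_k)\|\le\Delta-\eta. \tag{6}$$
Therefore $\langle v_k,Bv_l\rangle=0$ for $l<k$.

*Step 2 (quasar-convexity and descent).* If $\gamma\varepsilon_N\le4R\Delta/c$, the second term of the maximum bounds $\varepsilon_N$. Assume that $\gamma\varepsilon_N>4R\Delta/c$. For $k<N$, quasar-convexity, (4) and (6) give
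$$\langle v_k,x_0-x^*\rangle\ge\gamma\varepsilon_k-R\Delta\ge\tfrac34\gamma\varepsilon_k. \tag{7}$$
Hence $\|v_k\|>3\Delta/c$, and (5) gives $\|\Pi_{k+1}v_k\|>3\Delta$. By (6) and (5),
$$\|\Pi_{k+1}\nabla f(x_k)\|\ge\tfrac23\|\Pi_{k+1}v_k\|\ge\tfrac{\sqrt2}3[v_k].$$
Substituting this in (3), we obtain
$$0<[v_k]^2\le9L(\varepsilon_k-\varepsilon_{k+1}). \tag{8}$$

*Step 3 (summation).* Take $w_k=\varepsilon_k/(\varepsilon_k-\varepsilon_{k+1})$ and put
$$S=\sum_{k<N}w_k\varepsilon_k=\sum_{k<N}w_k^2(\varepsilon_k-\varepsilon_{k+1}).$$
Apply Lemma 3.1 to the vectors $w_kv_k$. Together with (2), (7) and (8), it yields
$$\tfrac34\gamma S\le R\Big\|\sum_{k<N}w_kv_k\Big\|\le R\sqrt{\frac{9L\Psi_NS}{1-\alpha}}.$$
Thus $S\le16LR^2\Psi_N/((1-\alpha)\gamma^2)$. On the other hand, by the Cauchy–Schwarz inequality,
$$S\ge\sum_{k<N}\Big(\frac1{\varepsilon_{k+1}}-\frac1{\varepsilon_k}\Big)^{-1}\ge\frac{N^2}{1/\varepsilon_N-1/\varepsilon_0}\ge N^2\varepsilon_N.\qquad\square$$

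**Remark 1.** If $K$ has rank two, then $\Psi_N\le e^2$. Even this distortion can make Nesterov's method diverge. Let $f(x)=\frac{tL}2|x|^2$ on $\mathbb R^2=\mathbb C$, and let $B$ be multiplication by a non-real number $b$. With step $1/L$ and momentum $1$, the characteristic roots are $1\pm i\sqrt{tb}+O(t)$. For small $t$ one of them lies outside the unit disc. By continuity, the same holds for every constant momentum close enough to $1$.

### 3.2. Linear Convergence without Restarts

**Theorem 3.3.** *Let (1) hold, let the subproblems be solved exactly, and let $f(x)-f^*\ge\frac\mu2\|x-x^*\|^2$ for all $x$. Let the integer $T$ satisfy $T^2/\Psi_T\ge64L/((1-\alpha)\gamma^2\mu)$. Then for every $r\ge0$*
$$f(x_{rT})-f^*\le\max\Big\{2^{-r}(f(x_0)-f^*),\ \frac{256\,\delta^2}{(1-\alpha)^4\gamma^2\mu}\Big\}.$$

*Proof.* Fix $s$. For $k\ge s$ we have $\langle\nabla f(x_k),x_k-x_s\rangle=0$. Steps 2 and 3 above therefore apply to $v_s,\dots,v_{s+T-1}$, with $x_s$ in place of $x_0$ and $R^2=2\varepsilon_s/\mu$. With $\bar\varepsilon=512\delta^2/((1-\alpha)^4\gamma^2\mu)$, they give
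$$\varepsilon_{s+T}\le\tfrac12\max\{\varepsilon_s,\sqrt{\varepsilon_s\bar\varepsilon}\}\le\tfrac12\max\{\varepsilon_s,\bar\varepsilon\}.$$
The claim follows by induction on $r$. $\square$

**Remark 2.** For fixed $\alpha$ and bounded $\Psi_T$, one can take $T=O(\gamma^{-1}\sqrt{L/\mu})$. The iteration count and the error floor then have the same order as those proved in [3] for restarted CG with $B=I$.

## 4. A Lower Bound for Every Distortion

Let $x_0=0$. We consider deterministic methods that maintain a subspace $\mathcal K$, initially $\{0\}$, and always know the entire restriction of $f$ to $\mathcal K$. An *$(N,d)$-method* may perform two operations:

- add an arbitrary vector to $\mathcal K$, at most $d$ times;
- call $g$ at a point of $\mathcal K$ and add the reply to $\mathcal K$, at most $N$ times.

It returns a point $\hat x\in\mathcal K$. Algorithm 1, SESOP and CG have $d=0$. Any deterministic method that evaluates $f$ and $g$ at $N$ arbitrary points has $d\le N+1$.

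A method that knew the distortion completely could invert it. We let the method know it up to an orthogonal change of coordinates, which preserves $\alpha$ and all the angles.

**Theorem 4.1.** *Let $n\ge4N+d$, let $B\in\mathbb R^{n\times n}$ satisfy $\|B-I\|\le\alpha<1$, and let $\Psi_N\le\gamma^2N^2$. For every $(N,d)$-method there are an orthogonal matrix $U$ and an $L$-smooth $\gamma$-quasar-convex function $f$ with $\|x^*\|\le R$ such that, with the oracle $g=U^\top BU\nabla f$,*
$$f(\hat x)-f^*\ge10^{-5}(1-\alpha)^2\,\Psi_N\frac{LR^2}{\gamma^2N^2}.$$
*For $\gamma=1$, the function can be chosen convex and quadratic, and the condition $\Psi_N\le N^2$ can be dropped.*

The condition $\Psi_N\le\gamma^2N^2$ excludes only a range in which the first term of Theorem 3.2 exceeds the trivial bound $LR^2/2$. The proof uses the following system of vectors, constructed in Appendix B.

**Lemma 4.2.** *If $n\ge2N$, there are $a_0,\dots,a_{2N-1},x^*\in\mathbb R^n$ with the following properties.*

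1. *$[a_k]=1$, and $\langle a_k,Ba_l\rangle=0$ for $l<k$.*
2. *$\langle a_k,x^*\rangle=1$ for all $k$, and $\|x^*\|^2\le11N/\Psi_N$.*
3. *$\big[\sum_{k\ge1}u_k(a_k-a_{k-1})\big]^2\le\frac{8\pi}{1-\alpha}\sum_{k\ge1}u_k^2$ for all real $u_k$.*

*Proof of Theorem 4.1.* Define $V(t)=(1-t)^2(1+2t)$ on $[0,1]$, with $V=1$ for $t\le0$ and $V=0$ for $t\ge1$. Its derivative is $6$-Lipschitz and $V'(0)=0$. Put $y_k=\langle a_k,x\rangle$, $y_{-1}=1$ and $\sigma=(16\gamma N)^{-2}$. Let
$$F(x)=\frac12E+\sigma\sum_{k=0}^{2N-1}V(y_k),\qquad E=\sum_{k=0}^{2N-1}(y_k-y_{k-1})^2.$$
Then $F\ge0=F(x^*)$.

*Step 1 (smoothness).* Suppose that $\|\sum u_kb_k\|^2\le\beta\sum u_k^2$ for all $u$, and that each $\varphi_k'$ is $\ell$-Lipschitz. Then $\sum\varphi_k(\langle b_k,x\rangle)$ is $\ell\beta$-smooth. Apply this to the systems $\{a_0\}$, $\{a_k-a_{k-1}\}$ and $\{a_k\}$. By (2), Lemma 4.2 and Lemma 3.1, the smoothness constant of $F$ is at most
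$$\frac1{1-\alpha}\Big(1+\frac{8\pi}{1-\alpha}+6\sigma\Psi_N\Big)\le\frac{27}{(1-\alpha)^2}.$$

*Step 2 (quasar-convexity).* Let $W(t)=V'(t)(t-1)$. This function equals $6t(1-t)^2$ on $[0,1]$ and vanishes elsewhere. We have
$$D:=\langle\nabla F(x),x-x^*\rangle=E+\sigma\sum_kW(y_k).$$
If all $y_k\ge1/4$, then $W(y_k)\ge V(y_k)$, so $D\ge F(x)$.

Otherwise, let $j$ be the first index with $y_j<1/4$, and let $j-\ell\ge-1$ be the last earlier index with $y_{j-\ell}>3/4$. Then $E\ge1/(4\ell)$. The $\ell-1$ intermediate coordinates lie in $[1/4,3/4]$, where $W\ge1/4$. Hence
$$D\ge\frac14\Big(\frac1\ell+\sigma\ell-\sigma\Big)\ge\frac{\sqrt\sigma}4.$$
It follows that
$$F(x)\le\frac D2+2N\sigma\le\Big(\frac12+8N\sqrt\sigma\Big)D\le\frac D\gamma.$$

*Step 3 (resisting oracle).* Let $\mathcal V_t=\operatorname{span}\{Ba_0,\dots,Ba_{t-1}\}$. Let $\mathcal E$ be the span of all $a_k$ and $Ba_k$, so that $\dim\mathcal E^\perp\ge d$. If $x\in\mathcal V_t\oplus\mathcal E^\perp$, then $y_k=0$ for all $k\ge t$, and therefore $B\nabla F(x)\in\mathcal V_{t+1}$.

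We construct $U$ during the run. After $t$ oracle calls it is an isometry from a subspace $\mathcal D\supseteq\mathcal K$ onto $\mathcal V_t\oplus\mathcal S$, where $\mathcal S\subseteq\mathcal E^\perp$. The method is shown $F\circ U$ on $\mathcal K$.

- If the method adds a vector outside $\mathcal D$, we map the new direction to a unit vector of $\mathcal E^\perp$ orthogonal to $\mathcal S$.
- If it calls the oracle at $x$, we map a unit vector orthogonal to $\mathcal D$ to a unit vector of $\mathcal V_{t+1}$ orthogonal to $\mathcal V_t$. We reply with $U^{-1}B\nabla F(Ux)$.

At the end we extend $U$ to an orthogonal matrix. All answers agree with $f=F\circ U$ and $g=U^\top BU\nabla f$. Since $U\hat x\in\mathcal V_N\oplus\mathcal E^\perp$, its coordinates $y_N,\dots,y_{2N-1}$ vanish. Thus $f(\hat x)\ge\sigma N=1/(256\gamma^2N)$.

Scaling the argument and the values of $f$ preserves quasar-convexity and the ratio of the error to $LR^2$. We may apply this scaling before the run. The ratio is at least
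$$\frac1{256\gamma^2N}\cdot\frac{(1-\alpha)^2}{27}\cdot\frac{\Psi_N}{11N}\ge10^{-5}(1-\alpha)^2\frac{\Psi_N}{\gamma^2N^2}.$$
For the quadratic case take $\sigma=0$. Then $y_{-1}=1$ and $y_N=0$ give $f(\hat x)\ge1/(2N+2)$, which suffices. $\square$

**Corollary 4.3.** *Fix $\alpha<1$ and a non-increasing sequence $\vartheta_j\in[0,\arcsin\alpha]$. Consider all dimensions and all oracles (1) with $\delta=0$ and $\theta_j\le\vartheta_j$. Some $(N,d)$-methods, with $d$ depending only on $N$, guarantee the error $O(LR^2/(\gamma^2N^2))$ uniformly on this class if and only if*
$$\sum_{j\ge1}\frac{\vartheta_j}j<\infty.$$

*Proof.* Sufficiency follows from Theorem 3.2. For necessity, apply Theorem 4.1 to a block diagonal matrix whose $j$-th block is $\cos\vartheta_j$ times the rotation by $\vartheta_j$. Its angles are $\vartheta_j$, and $\|B-I\|=\sin\vartheta_1\le\alpha$. $\square$

Theorems 3.2 and 4.1 give the following optimal rates for fixed $\alpha$.

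| Angles of $B$ | Order of the optimal error, in units of $LR^2/\gamma^2$ |
|---|---|
| $\theta_j=O(\ln^{-1-s}j)$ with $s>0$, including any power decay | $N^{-2}$ |
| $r$ angles equal to $\theta$, the rest zero | $\min\{r,N\}^{2\theta/\pi}N^{-2}$ |
| $\theta_j=s/\ln j$ for large $j$ | $(\ln N)^{2s/\pi}N^{-2}$ |
| $\theta_j=\arcsin\alpha$ for all $j$ (the worst case) | $N^{-2+\frac2\pi\arcsin\alpha}$ |

## 5. Auxiliary Subproblems

### 5.1. Non-Convex Subproblems

The estimates for the inner solvers in [3] assume convex subproblems. Conditions (3) and (4) can be met without this assumption. At the $k$-th outer iteration, write $\Pi=\Pi_{k+1}$ and start from $x=x_k-\frac1L\Pi\nabla f(x_k)$. While (4) fails at $x$, make the following step.

- If $\|\Pi\nabla f(x)\|>\eta$, replace $x$ by $x-\frac1L\Pi\nabla f(x)$.
- Otherwise, replace $x$ by $x-t(x-x_0)$, where $t=\langle\nabla f(x),x-x_0\rangle/(L\|x-x_0\|^2)$.

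Each step uses one exact gradient of the subproblem.

**Theorem 5.1.** *Let $0<\eta\le LR$ and $Q=LR/\eta$. This procedure solves the first $N$ subproblems with accuracy $\eta$ in at most $N+(Q^2+N)^2$ steps in total.*

*Proof.* At a step of the second kind, $\eta R<\langle\nabla f(x),x-x_0\rangle\le\eta\|x-x_0\|$. Hence $0<t\le1$, and the distance to $x_0$ decreases. By smoothness, no step increases $f$, so the initial step ensures (3). The total decrease of $f$ is at most $LR^2/2$.

A gradient step with $\|\Pi\nabla f(x)\|>\eta$ has length at most $2/\eta$ times the decrease it produces. There are at most $N$ other gradient steps, each of length at most $\eta/L$. Thus $\|x-x_0\|\le R(Q+N/Q)$ throughout.

Every step except the $N$ initial ones therefore decreases $f$ by at least $\eta^2/(2L(Q+N/Q)^2)$. There are at most $(Q^2+N)^2$ such steps. $\square$

The choice $\eta=(1-\alpha)^2\gamma\varepsilon/(16R)$ suffices for accuracy $\varepsilon$ when $\delta\le\eta$. We do not claim that this inner count is optimal.

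### 5.2. Three-Dimensional Subproblems

The subspaces of Algorithm 1 grow with $k$. If $\rho=\|B^{-1}-I\|_F$ is moderate, three directions suffice. We correct the third direction of SESOP by an estimate of $B^{-1}$, obtained from a least-change update in the spirit of Broyden [13].

> **Algorithm 2. SESOP with a corrected third direction**
>
> Set $C_0=I$ and $s_0=q_0=0$. For $k=0,\dots,N-1$:
>
> 1. Compute $g_k=g(x_k)$ and $s_{k+1}=s_k+(k+1)g_k$.
> 2. Let $C_{k+1}$ be the Frobenius projection of $C_k$ onto $\{C:\ C+C^\top\succeq I,\ \langle Cg_k,q_k\rangle=0\}$.
> 3. Set $q_{k+1}=C_{k+1}^{-\top}s_{k+1}$.
> 4. Find $x_{k+1}$ by minimizing $f$ over $x_k+\operatorname{span}\{g_k,\,x_k-x_0,\,q_{k+1}\}$.

**Theorem 5.2.** *Let (1) hold with $\delta=0$, and let the subproblems in Algorithm 2 be solved exactly. Then*
$$f(x_N)-f^*\le\frac{32(1+4\rho)^2}{(1-\alpha)^2}\cdot\frac{LR^2}{\gamma^2N^2}.$$

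*Proof.* The gradient $\nabla f(x_k)=B^{-1}g_k$ is orthogonal to $q_k$ and to $x_k-x_0$. Together with (2), this shows that the closed convex set in step 2 contains $B^{-1}$. The projection inequality then gives $\sum_k\|C_{k+1}-C_k\|_F^2\le\rho^2$.

Since $C_k+C_k^\top\succeq I$, we have $\|q_k\|\le2\|s_k\|$. Hence
$$\langle g_k,s_k\rangle=\langle(C_k-C_{k+1})g_k,q_k\rangle\le2\|C_k-C_{k+1}\|_F\|g_k\|\|s_k\|.$$
Put $S=\max_{k\le N}\|s_k\|$ and $\Gamma^2=\sum_{k<N}(k+1)^2\|g_k\|^2$. Expanding $\|s_k\|^2$ gives $S^2\le\Gamma^2+4\rho\Gamma S$, so $S\le(1+4\rho)\Gamma$.

Let $\varepsilon_k=f(x_k)-f^*$ and $\Sigma=\sum_{k<N}(k+1)\varepsilon_k$. By (2), $\langle\nabla f(x_k),g_k\rangle\ge\|g_k\|^2/2$. The search along $g_k$ therefore gives $\|g_k\|^2\le8L(\varepsilon_k-\varepsilon_{k+1})$, and summation by parts yields $\Gamma^2\le16L\Sigma$. By quasar-convexity,
$$\gamma\Sigma\le\langle B^{-1}s_N,x_0-x^*\rangle\le\frac{4R(1+4\rho)\sqrt{L\Sigma}}{1-\alpha}.$$
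It remains to use $\Sigma\ge N^2\varepsilon_N/2$. $\square$

## Conclusion

A fixed linear distortion of the gradient multiplies the optimal dimension-free error by $\Psi_N$, up to constants that depend only on $\|B-I\|$. This holds for each distortion, known up to an orthogonal change of coordinates, and for convex quadratics as well as quasar-convex functions. Subspace optimization attains this error without knowing $B$.

The lower bound is proved for deterministic methods. All results require the symmetric part of $B$ to be positive definite, which can fail for unmatched projectors in tomography [4]. We do not know whether the factor $\Psi_N$ can be attained for every $B$ with subproblems of bounded dimension. Theorem 5.2 gives the optimal order in $N$ when $\|B-I\|_F$ is bounded.

## Appendix A. Proof of Lemma 3.1

We may discard zero vectors and assume $m\ge2$. Let $G$ have columns $v_k/[v_k]$. The matrix $P=G^\top BG$ is upper triangular with unit diagonal. Hence $G$ has full column rank and $P+P^\top\succ0$. Since $[\sum v_k]^2=t^\top Pt$ with $t_k=[v_k]$, it suffices to prove $\|P\|\le\Psi_N$.

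Let $\phi_1\ge\dots\ge\phi_s$ be the angles of $P$, where $s=\lfloor m/2\rfloor\le N$. The number $\tan\theta_j$ is the $j$-th largest eigenvalue of the Hermitian pencil $(K/i,H)$. The pencil of $P$ is its restriction to the range of $G$. The Courant–Fischer theorem gives $\phi_j\le\theta_j$.

Write $\operatorname{Im}Q=(Q-Q^*)/(2i)$ for a matrix $Q$. The principal logarithm $\Lambda=\log P$ is real and strictly upper triangular. The Hermitian matrix $Y=\operatorname{Im}\Lambda$ has eigenvalues $\pm y_1,\dots,\pm y_s$, where $y_1\ge\dots\ge y_s\ge0$, and an extra zero if $m$ is odd.

*Step 1 (the Matsaev–Gohberg–Krein estimate).* We show that
$$\ln\|P\|\le\frac4\pi\sum_{j=1}^s\frac{y_j}{2j-1}. \tag{9}$$
Differentiating $\|e^{t\Lambda}u\|^2$ in $t$ shows that $\ln\|P\|\le\max u^\top\Lambda u$, where the maximum is over real unit vectors. Fix such a vector. By continuity, we may assume that all $u_k\ne0$. Then
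$$u^\top\Lambda u=\operatorname{tr}(YJ),\qquad J_{kl}=i\operatorname{sgn}(k-l)\,u_ku_l.$$

Split $[0,1]$ into consecutive intervals $I_k$ of lengths $u_k^2$. The functions $\mathbf 1_{I_k}/u_k$ are orthonormal. The matrix $J$ represents the compression to their span of the integral operator with kernel $i\operatorname{sgn}(t-t')$. This operator has the orthonormal eigenbasis $e^{i\pi(2j-1)t}$, $j\in\mathbb Z$, with eigenvalues $2/(\pi(2j-1))$.

Thus the $j$-th largest eigenvalue of $J$ is at most $2/(\pi(2j-1))$. The spectra of both $J$ and $Y$ are symmetric about zero. The trace inequality $\operatorname{tr}(YJ)\le\sum_j\lambda_j(Y)\lambda_j(J)$, with both spectra in decreasing order, now gives (9).

*Step 2 (a holomorphic family).* Let $\psi\in\mathbb R^m$ list the numbers $\pm\phi_j$, and a zero if $m$ is odd, in decreasing order. By Definition 1.2, $P=T^*\operatorname{diag}(e^{i\psi_j})T$ for an invertible complex matrix $T$. Put
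$$P(w)=T^*\operatorname{diag}(e^{w_j})T,\qquad w\in\mathbb C^m,\quad|\operatorname{Im}w_j|<\pi/2.$$
The spectrum of $P(w)$ lies in the open right half-plane, so $\log P(w)$ is holomorphic in $w$. If all $|\operatorname{Im}w_j|\le\phi_1$, then
$$-\phi_1I\preceq\operatorname{Im}\log P(w)\preceq\phi_1I,\qquad\operatorname{tr}\operatorname{Im}\log P(w)=\sum_j\operatorname{Im}w_j. \tag{10}$$

To prove the first inequality, put $Q=e^{i\phi_1}P(w)$. Then $\operatorname{Im}Q\succeq0$, the spectrum of $Q$ avoids $(-\infty,0]$, and $\log Q=i\phi_1I+\log P(w)$. The formula $\log Q=\int_0^\infty\big((1+t)^{-1}I-(Q+tI)^{-1}\big)dt$ gives
$$\operatorname{Im}\log Q=\int_0^\infty(Q^*+tI)^{-1}(\operatorname{Im}Q)(Q+tI)^{-1}dt\succeq0.$$
The second inequality follows in the same way from $Q=e^{-i\phi_1}P(w)$. The trace identity follows from $\det P(w)=|\det T|^2e^{\sum w_j}$, by continuity from real $w$.

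*Step 3 (majorization).* We prove that
$$y_1+\dots+y_r\le\phi_1+\dots+\phi_r\qquad(r\le s). \tag{11}$$
A related majorization for the geometric mean of matrices appears in [14].

Fix an orthogonal projector $\Pi$ of rank $r$ in $\mathbb C^m$. For $\xi\in[-\phi_1,\phi_1]^m$, put
$$h(\xi)=\sup_{x\in\mathbb R^m}\operatorname{tr}\big(\Pi\operatorname{Im}\log P(x+i\xi)\big).$$
This function is convex. Indeed, for fixed $x,\xi^0,\xi^1$, the function
$$z\mapsto\operatorname{Im}\operatorname{tr}\big(\Pi\log P(x+i\xi^0+z(\xi^1-\xi^0))\big)$$
is harmonic on the strip $0\le\operatorname{Im}z\le1$, and is bounded there by (10). On the two boundary lines it is at most $h(\xi^0)$ and $h(\xi^1)$, respectively. By the three-lines theorem, its value at $z=it$ is at most $(1-t)h(\xi^0)+th(\xi^1)$.

For $k=0,\dots,m$, let $\xi^{(k)}$ have its first $k$ entries equal to $\phi_1$ and the others equal to $-\phi_1$. By (10), the eigenvalues of $\operatorname{Im}\log P(x+i\xi^{(k)})$ lie in $[-\phi_1,\phi_1]$ and sum to $(2k-m)\phi_1$. Therefore
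$$h(\xi^{(k)})\le\min\{r,\,2k-r\}\,\phi_1=\sum_{j\le r}\xi^{(k)}_j.$$
The non-increasing vector $\psi$ is a convex combination of the $\xi^{(k)}$. Hence
$$\operatorname{tr}(\Pi Y)\le h(\psi)\le\sum_{j\le r}\psi_j.$$
Maximizing over $\Pi$ proves (11).

The weights $1/(2j-1)$ decrease, so summation by parts and (11) allow us to replace $y_j$ by $\phi_j$ in (9). Since $\phi_j\le\theta_j$ and $s\le N$, we conclude that $\|P\|\le\Psi_N$. $\square$

## Appendix B. Proof of Lemma 4.2

*Step 1 (coordinates).* The matrix $\tilde K=H^{-1/2}KH^{-1/2}$ has $N$ mutually orthogonal invariant planes with orthonormal bases $e_j,e_j'$ such that $\langle e_j,\tilde Ke'_j\rangle=\tan\theta_j$. For $\xi\in\mathbb C^N$, define
$$Z\xi=H^{-1/2}\sum_{j=1}^N\sqrt{\cos\theta_j}\,\big((\operatorname{Re}\xi_j)e_j+(\operatorname{Im}\xi_j)e'_j\big).$$
Since $B=H^{1/2}(I+\tilde K)H^{1/2}$, we have
$$\langle Z\xi,BZ\xi'\rangle=\operatorname{Re}\sum_{j=1}^Ne^{i\theta_j}\xi_j\overline{\xi'_j}. \tag{12}$$

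*Step 2 (interpolation nodes and property 1).* Let $M=2N$. For $j\le N$ put $\psi_j=\theta_j$ and $\psi_{M+1-j}=-\theta_j$. Define
$$\omega_j=\frac{\pi(2j-1)-2\psi_j}M,\qquad z_j=e^{i\omega_j},\qquad\chi(z)=\prod_{j=1}^M(z-z_j).$$
Then $0<\omega_1<\dots<\omega_M<2\pi$ and $z_{M+1-j}=\bar z_j$. In particular, $\chi$ has real coefficients, $\chi(0)=1$ and $\sum_j\omega_j=\pi M$.

Let $\ell_j(z)=\chi(z)/((z-z_j)\chi'(z_j))$ be the Lagrange polynomials for these nodes, and put
$$c_j=\ell_j(0)=\prod_{l\ne j}(1-z_j/z_l)^{-1}.$$
For $t\in(0,2\pi)$ we have $\arg(1-e^{it})=(t-\pi)/2$. The arguments of the factors $1-z_j/z_l$ therefore sum to
$$\tfrac12\big(M\omega_j-\pi M+2\pi(M-j)-\pi(M-1)\big)=-\psi_j.$$
Hence $c_j=|c_j|e^{i\psi_j}$. Also $c_{M+1-j}=\bar c_j$. Define
$$a_k=Z\Big(\big(\sqrt{2|c_j|}\,z_j^k\big)_{j\le N}\Big),\qquad k=0,\dots,M-1.$$
By (12),
$$\langle a_k,Ba_l\rangle=\sum_{j=1}^Mc_jz_j^{k-l}. \tag{13}$$
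For $k\ge l$, Lagrange interpolation shows that this sum is the value of the polynomial $z^{k-l}$ at zero. This proves property 1.

*Step 3 (property 2).* Write
$$w(z)=\frac{\chi(z)-\chi(1)}{z-1}=\sum_{l=0}^{M-1}w_lz^l,\qquad x^*=B\sum_lw_la_l.$$
Since $\chi(\bar z_j)=0$ and $c_j=-1/(z_j\chi'(z_j))$, we have $c_jw(\bar z_j)=\ell_j(1)$. By (13),
$$\langle a_k,x^*\rangle=\sum_j\ell_j(1)z_j^k=1.$$
Inequalities (2) now give
$$\|x^*\|^2\le2\Big\langle\sum_kw_ka_k,x^*\Big\rangle=2w(1)=2\chi'(1)=2N\chi(1).$$
The last equality holds because $\frac1{1-z_j}+\frac1{1-\bar z_j}=1$.

Put $\tau_j=\pi(2j-1)/(4N)$. Then $\chi(1)=\prod_{j\le N}4\sin^2\big(\tau_j-\frac{\theta_j}{2N}\big)$. The product $\prod_{j\le N}4\sin^2\tau_j$ equals $2$, the value of $z^{2N}+1$ at $z=1$. The function $\ln\sin$ is concave, and $\cot\tau\ge1/\tau-2/\pi$ on $(0,\pi/2]$. Therefore
$$\ln\frac{\chi(1)}2\le-\frac1N\sum_{j\le N}\theta_j\cot\tau_j\le1-\ln\Psi_N.$$
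Thus $\|x^*\|^2\le4eN/\Psi_N\le11N/\Psi_N$.

*Step 4 (property 3).* Fix $j\le N$. For $l\ne j$, put $r=|l-j|$. Since $\psi$ is non-increasing,
$$|z_l-z_j|=2\sin\frac{\pi(r+\nu)}M,\qquad 0\le\nu=\frac{|\psi_l-\psi_j|}\pi\le\alpha.$$
If $r\le N-1$, this distance is at least $2\sin(\pi r/M)$. For the remaining indices, $t=M-r$ runs once through $j,\dots,N$. For them, concavity of the sine gives
$$|z_l-z_j|=2\sin\frac{\pi(t-\nu)}M\ge\Big(1-\frac\alpha t\Big)\,2\sin\frac{\pi r}M.$$
The product of $2\sin(\pi|l-j|/M)$ over $l\ne j$ equals $M$. Hence
$$\frac1{|c_j|}\ge M\prod_{t=j}^N\Big(1-\frac\alpha t\Big)\ge M(1-\alpha)\frac jN=2(1-\alpha)j.$$
Also $|1-z_j|^2\le2\omega_j\le2\pi j/N$. Consequently $|c_j||1-z_j|^2\le\pi/((1-\alpha)N)$.

The large sieve inequality [15] states that
$$\sum_j\Big|\sum_{k=1}^{m}u_ke^{2\pi ikt_j}\Big|^2\le(m+\kappa^{-1})\sum_{k=1}^m|u_k|^2$$
whenever the points $t_j$ are $\kappa$-separated modulo $1$. The points $\omega_j/(2\pi)$, $j\le N$, lie in $(0,1/2)$ and are $1/M$-separated. Using (12), we obtain
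$$\Big[\sum_{k\ge1}u_k(a_k-a_{k-1})\Big]^2\le2\sum_{j\le N}|c_j||1-z_j|^2\Big|\sum_{k\ge1}u_kz_j^k\Big|^2\le\frac{2\pi}{(1-\alpha)N}\cdot4N\sum_{k\ge1}u_k^2.$$
This is property 3. $\square$
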